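# The Breakdown Point of the Soft Medoid via Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who inserts edges into a graph controls some of the inputs that a Graph Neural Network (GNN) aggregates. Geisler, Zügner and Günnemann introduced the Soft Medoid to limit the resulting damage. Their main theorem states that it has breakdown point $\lfloor (n+1)/2\rfloor/n$ at every finite temperature. We give a short, self-contained proof that uses only the triangle inequality and $u\le e^u$. It treats all perturbations at once, with no reduction to a point mass, no limits and no argument by contradiction. The same computation bounds the bias explicitly, independently of the dimension, and it extends to arbitrary positive edge weights.

## 1 Introduction

A GNN updates the embedding of a node by aggregating the embeddings of its neighbors. If the aggregation is a mean, one hostile neighbor can move the result anywhere. The Medoid resists such outliers but is discontinuous. Geisler et al. [1] therefore replace its minimization with a softmax. According to their Theorem 1, this smoothing leaves the breakdown point unchanged, however high the temperature.

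Their argument has three stages [1, Appendix A]. It first argues informally that the worst perturbation is a point mass. It then adapts a proof by contradiction of Lopuhaä and Rousseeuw [2] into a criterion on the growth of the estimate as this mass moves away. Finally, it checks the criterion by evaluating limits of the softmax weights. We know of no other published proof of the theorem.

We replace all three stages with one averaging step. If the clean points form a majority, a point far from them has a much larger distance sum than a clean point does. The softmax weight of a point, multiplied by this excess, is at most the temperature. Summing over the points bounds the estimate. This also gives an explicit bound on the bias, which [1] leaves open.

## 2 The Soft Medoid as an aggregation function

Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ be points in $\mathbb R^d$, with repetitions allowed. For a temperature $T>0$, the distance sums, the softmax weights and the Soft Medoid are

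$$
D_i=\sum_{j=1}^n\|\mathbf x_i-\mathbf x_j\|,\qquad
s_i=\frac{e^{-D_i/T}}{\sum_{q=1}^n e^{-D_q/T}},\qquad
t_{\rm SM}(\mathbf X)=\sum_{i=1}^n s_i\mathbf x_i .
\tag{1}
$$

The case $T=0$ is the Medoid, where $s$ is a probability vector supported on the indices that minimize $D_i$. Ties may be resolved by any rule that depends only on $(D_1,\dots,D_n)$. Examples are taking the first minimizer, or weighting all minimizers equally as in the limit $T\to0$.

Translating all points by $\mathbf v$ changes no $D_i$, and hence no $s_i$. So for every $T\ge 0$,

$$
t_{\rm SM}(\mathbf X+\mathbf v)=t_{\rm SM}(\mathbf X)+\mathbf v .
\tag{2}
$$

## 3 Robustness analysis

Call $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_n)$ an *$m$-perturbation* of $\mathbf X$ if $\mathbf y_j\ne\mathbf x_j$ for at most $m$ indices $j$. The finite-sample breakdown point [3] of an estimator $t$ is

$$
\epsilon^*(t,\mathbf X)=\min_{1\le m\le n}\Big\{\frac mn:\ \sup_{\mathbf Y}\|t(\mathbf Y)-t(\mathbf X)\|=\infty\Big\},
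$$

where $\mathbf Y$ ranges over all $m$-perturbations.

**Theorem 1** (Geisler et al. [1]). *For all points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and every $T\in[0,\infty)$,*

$$
\epsilon^*(t_{\rm SM},\mathbf X)=\frac1n\Big\lfloor\frac{n+1}2\Big\rfloor .
$$

*In particular, the breakdown point tends to $1/2$ as $n\to\infty$.*

We need one property of the softmax.

**Lemma 1.** *For any $n$ points and any indices $i$ and $c$, we have $s_i(D_i-D_c)\le T$.*

*Proof.* If $T>0$, then $(D_i-D_c)/T\le e^{(D_i-D_c)/T}=s_c/s_i\le 1/s_i$. If $T=0$, then $s_i=0$ or $D_i\le D_c$. $\square$

*Proof of Theorem 1.* Since $\lfloor (n+1)/2\rfloor=\lceil n/2\rceil$, we must show that the supremum is finite exactly when $m<n/2$.

**Case $m<n/2$.** Let $\Delta=\max_{i,j}\|\mathbf x_i-\mathbf x_j\|$. Take any $m$-perturbation $\mathbf Y$, and let $D_i$ and $s_i$ refer to $\mathbf Y$. Choose a set $C$ of $n-m$ unchanged indices, fix any $c\in C$, and put $r_i=\|\mathbf y_i-\mathbf x_c\|$. Then $D_c=\sum_j r_j$, and $r_j\le\Delta$ for $j\in C$.

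By the triangle inequality, $\|\mathbf y_i-\mathbf y_j\|$ is at least $r_i-r_j$ and at least $r_j-r_i$. Using the first bound for $j\in C$ and the second for $j\notin C$, we get for every $i$

$$
D_i-D_c\ \ge\ \sum_{j\in C}(r_i-2r_j)-\sum_{j\notin C}r_i\ \ge\ (n-2m)\,r_i-2n\Delta .
\tag{3}
$$

Average (3) with the weights $s_i$ and apply Lemma 1:

$$
\|t_{\rm SM}(\mathbf Y)-\mathbf x_c\|
\ \le\ \sum_i s_ir_i
\ \le\ \frac{2n\Delta+\sum_i s_i(D_i-D_c)}{n-2m}
\ \le\ \frac{n(2\Delta+T)}{n-2m}.
\tag{4}
$$

The right side does not depend on $\mathbf Y$, and $\mathbf x_c$ is one of $n$ fixed points. Hence the supremum is finite.

**Case $m\ge n/2$.** We use the standard translation argument [2]. Obtain $\mathbf Y$ by adding a vector $\mathbf v$ to the first $m$ points of $\mathbf X$. Then $\mathbf Y-\mathbf v$ differs from $\mathbf X$ only in the last $n-m\le m$ points, so both $\mathbf Y$ and $\mathbf Y-\mathbf v$ are $m$-perturbations. By (2), their estimates differ by $\mathbf v$. One of them is therefore at distance at least $\|\mathbf v\|/2$ from $t_{\rm SM}(\mathbf X)$. Since $\mathbf v$ is arbitrary, the supremum is infinite. $\square$

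The clean estimate is a convex combination of the $\mathbf x_i$, so $\|t_{\rm SM}(\mathbf X)-\mathbf x_c\|\le\Delta$. Together with (4), this bounds the finite-sample maxbias curve.

**Corollary 1.** *If $\mathbf X$ has diameter $\Delta$ and $\epsilon=m/n<1/2$, then every $m$-perturbation $\mathbf Y$ satisfies*

$$
\|t_{\rm SM}(\mathbf Y)-t_{\rm SM}(\mathbf X)\|\le\Delta+\frac{2\Delta+T}{1-2\epsilon}.
$$

The temperature appears only in the numerator. It affects the size of the bound, but not the fraction $\epsilon$ at which the bound becomes infinite.

## 4 Extending the bound to weighted message passing

Inside a GNN, the inputs carry edge weights $a_1,\dots,a_n>0$, with total $A$. The Weighted Soft Medoid of [1] uses $D_i=\sum_j a_j\|\mathbf x_i-\mathbf x_j\|$, forms $s$ from these sums as in Section 2, and returns

$$
t_{\rm WSM}(\mathbf X,\mathbf a)=A\sum_i w_i\mathbf x_i,
\qquad
w_i=\frac{a_is_i}{\sum_q a_qs_q}.
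$$

Geisler et al. treat rational weights by duplicating points. The averaging argument applies directly to real weights, and a more careful choice of $c$ gives a nearly optimal temperature term.

**Proposition 1.** *Let $\mathbf X$ have diameter $\Delta$, and let $T\in[0,\infty)$. Obtain $\mathbf Y$ by replacing points of total weight $\beta$, and suppose that the remaining weight $\alpha=A-\beta$ exceeds $\beta$. Then*

$$
\frac1A\,\big\|t_{\rm WSM}(\mathbf Y,\mathbf a)-t_{\rm WSM}(\mathbf X,\mathbf a)\big\|
\ \le\ \Delta+\frac{2\alpha\Delta}{\alpha-\beta}+\frac{\beta\,T}{e\,\alpha(\alpha-\beta)} .
$$

*For $\Delta=0$, the bound is attained up to a factor of at most $1+1/e$.*

The proof is in Appendix A. Theorem 1 does not depend on it.

## 5 Related work

The Soft Medoid and Theorem 1 are due to Geisler et al. [1]. Their proof sketch places all clean points at the origin, compares a perturbed weight with a clean one, and uses the decay of $xe^{-x/a}$. Lemma 1 is a non-asymptotic form of that idea. Summed over $i$, it is also a crude version of the folklore entropy bound $\sum_i s_iD_i\le\min_iD_i+T\log n$, which we do not need. A follow-up paper [4] obtains the same breakdown point for a different estimator, the Soft Median, whose weights come from distances to the dimension-wise median.

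The robustness of exact minimizers of the distance sum is classical. Lopuhaä and Rousseeuw [2] determine the breakdown point of the geometric median and give the upper bound for translation equivariant estimators that we reproduce above. Hsu and Sabato [5, Section 7.2] analyze the Medoid in metric spaces. Inequality (3) is the usual termwise estimate for the geometric median; see, e.g., the proof of [6, Proposition 4].

For approximate minimizers, Chen et al. [7, Lemma 1], adapting Cohen et al. [8, Lemma 24], bound the error of a $(1+\gamma)$-approximate geometric median. For fixed $\gamma>0$, their bound grows with the magnitude of the outliers. These arguments evaluate the distance sum at the output of the estimator. We apply (3) to each input and then average, so we never have to show that the Soft Medoid approximately minimizes anything.

## 6 Conclusion

The breakdown point of the Soft Medoid follows from the triangle inequality, the bound $s_i(D_i-D_c)\le T$ and translation equivariance. The proof covers every sample size, dimension and finite temperature, including $T=0$. It also gives explicit bias bounds, with and without edge weights.

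## Broader Impact

A short proof makes a robustness guarantee easier to audit. The bounds here concern a single aggregation step and do not by themselves certify the predictions of a network.

## References

[1] S. Geisler, D. Zügner and S. Günnemann. Reliable graph neural networks via robust aggregation. *NeurIPS*, 2020. arXiv:2010.15651.

[2] H. P. Lopuhaä and P. J. Rousseeuw. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics* 19(1):229–248, 1991.

[3] D. L. Donoho and P. J. Huber. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth, 1983.

[4] S. Geisler, T. Schmidt, H. Şirin, D. Zügner, A. Bojchevski and S. Günnemann. Robustness of graph neural networks at scale. *NeurIPS*, 2021. arXiv:2110.14038.

[5] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR* 17, 2016. arXiv:1307.1827.

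[6] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023. arXiv:2302.01772.

[7] Y. Chen, L. Su and J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. arXiv:1705.05491, 2017.

[8] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki and A. Sidford. Geometric median in nearly linear time. *STOC*, 2016.

## A Proof of the Weighted Soft Medoid bound

We prove the inequality of Proposition 1 in A.1 and its sharpness in A.2.

### A.1 Upper bound

Let $C$ be the set of indices that were not replaced, and let $D_i$ and $w_i$ refer to $\mathbf Y$. Choose $c\in C$ with the *largest* distance sum, and put $r_i=\|\mathbf y_i-\mathbf x_c\|$. Weighting the $j$-th term of (3) by $a_j$ gives

$$
D_i-D_c\ge(\alpha-\beta)\,r_i-2\alpha\Delta .
\tag{5}
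$$

We claim that

$$
\sum_i w_i(D_i-D_c)\le\frac{\beta T}{e\alpha}.
\tag{6}
$$

For $T=0$, no term on the left is positive. For $T>0$, put $u_i=(D_i-D_c)/T$, so that

$$
w_i=\frac{a_ie^{-u_i}}{\sum_q a_qe^{-u_q}} .
$$

By the choice of $c$, we have $u_q\le0$ for all $q\in C$. Thus the denominator is at least $\alpha$, and every positive term in (6) has $i\notin C$. Since $ue^{-u}\le 1/e$, such a term satisfies

$$
Tw_iu_i\le \frac{Ta_i}{\alpha}\,u_ie^{-u_i}\le\frac{Ta_i}{e\alpha}.
$$

Summing over these terms proves (6).

Averaging (5) with the weights $w_i$ now yields

$$
\Big\|\frac{t_{\rm WSM}(\mathbf Y,\mathbf a)}A-\mathbf x_c\Big\|
\le\sum_iw_ir_i
\le\frac{2\alpha\Delta}{\alpha-\beta}+\frac{\beta T}{e\alpha(\alpha-\beta)} .
$$

Finally, $t_{\rm WSM}(\mathbf X,\mathbf a)/A$ is a convex combination of the $\mathbf x_i$, so it lies within $\Delta$ of $\mathbf x_c$. $\square$

### A.2 Sharpness

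Let $\Delta=0$, and translate so that all $\mathbf x_i=\mathbf 0$. If $T=0$ or $\beta=0$, the bound is zero and is attained. Otherwise, move all replaced points to a common point $\mathbf p$ with $\|\mathbf p\|=T/(\alpha-\beta)$.

The distance sums are then $\beta\|\mathbf p\|$ at the origin and $\alpha\|\mathbf p\|$ at $\mathbf p$, and they differ by exactly $T$. The weights $w_i$ of the replaced points therefore sum to $\beta/(e\alpha+\beta)$, and

$$
\frac1A\,\big\|t_{\rm WSM}(\mathbf Y,\mathbf a)-t_{\rm WSM}(\mathbf X,\mathbf a)\big\|
=\frac{\beta T}{(e\alpha+\beta)(\alpha-\beta)} .
$$

The bound of Proposition 1 exceeds this value by the factor $1+\beta/(e\alpha)<1+1/e$. $\square$
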